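# One Short Proof for All Four Topologies of Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Federated Learning (HFL) combines models in parallel (star) or in sequence (ring) at each of two tiers. Zhou, Li and Lyu (2026) proved non-convex convergence bounds for the four resulting topologies by estimating the client drift separately for each. We give one proof of about a page, with no case analysis and no drift recursion. The topology enters only through a matrix of norm at most one, and the drift cancels against a negative term in the descent inequality. The proof recovers every term of the four bounds under the same assumptions, with explicit constants and for a wider range of learning rates. A short addition gives the partial-participation and random-order bounds.

## 1 Introduction

In Federated Learning (FL) (McMahan et al., 2017), many clients train one model without pooling their data. Hierarchical FL (Liu et al., 2020) divides the clients into groups and combines their work first within groups and then across groups. Either tier can be a star or a ring. Naming the top tier first, this gives the Star-Star, Star-Ring, Ring-Star and Ring-Ring topologies. The main theorem of Zhou et al. (2026, Theorem 1) bounds the convergence of all four on smooth non-convex objectives with heterogeneous data.

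**Literature Review.** Single-tier rates are known for parallel FL (Karimireddy et al., 2020; Koloskova et al., 2020) and sequential FL (Li & Lyu, 2023). Two-tier analyses include those for Star-Star (Wang et al., 2022; Jiang & Zhu, 2024) and Ring-Star (Yan et al., 2024). General frameworks cover arbitrary data orders (Lu et al., 2022; Li et al., 2025) and, when all workers share one objective, computation trees (Tyurin & Sivtsov, 2025). To our knowledge, the only proof of all four HFL bounds is that of Zhou et al. After a common descent lemma, it proceeds one topology at a time. It splits the client drift into five parts, bounds their nested sums, solves an inequality with the drift on both sides, and absorbs the resulting multiple of the squared gradient norm.

**Research Question.** *Can the four bounds be proved at once, without solving for the client drift?*

**Analytical Challenges.** There are two obstacles.

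- The local iterates depend on gradients taken at other local iterates, so a direct estimate of the drift involves the drift itself.
- The bounds differ in how they depend on the numbers of groups, clients and steps. A common proof must retain all these factors.

**Contributions.** We remove each obstacle with one short lemma.

*(1) A topology is a contraction.* The displacements of the local iterates are obtained from the gradients by a matrix of norm at most one (Lemma 1). Its nonzero entries take at most two values, and counting them gives all the factors in Table 1.

*(2) The drift cancels.* We correct each local gradient for heterogeneity and apply the polarization identity before averaging over the steps. This produces a negative mean square that absorbs the drift (Lemma 2).

Several ingredients come from earlier work. For identically distributed clients, Zhou & Cong (2018) offset the drift with the negative squared norms of the local gradients, and Lemma 2 extends that cancellation to heterogeneous data. The corrected gradient has the form used in SVRG (Johnson & Zhang, 2013) and SCAFFOLD (Karimireddy et al., 2020), although here it appears only in the analysis. The remaining error term is a mean-square analogue of the order error of Lu et al. (2022) and Li et al. (2025). The matrix estimate is the classical Schur test. We prove what we need from each of these.

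Table 1: Theorem 1 for each topology. The fourth column, with absolute constants omitted, agrees with Eqs. (4)–(7) of Zhou et al. (2026). The last column is their upper limit on $L\tilde\eta$. Ours is $1/3$ in every row.

| Topology | $Q$ | $H$ | Coefficient of $L^2\tilde\eta^2$ | Earlier limit |
|---|---|---|---|---|
| Star-Star | $P$ | $K$ | $\frac{\sigma^2}{PMK}+\frac{\sigma^2}{P^2K}+\frac{\zeta^2}{P^2}+\delta^2$ | $1/\sqrt{30}$ |
| Star-Ring | $P$ | $MK$ | $\frac{\sigma^2}{PMK}+\frac{\zeta^2}{P^2}+\delta^2$ | $1/\sqrt{60}$ |
| Ring-Star | $GP$ | $K$ | $\frac{\sigma^2}{GPMK}+\frac{\sigma^2}{G^2P^2K}+\frac{\zeta^2}{G^2P^2}+\delta^2$ | $1/\sqrt{60}$ |
| Ring-Ring | $GP$ | $MK$ | $\frac{\sigma^2}{GPMK}+\frac{\zeta^2}{G^2P^2}+\delta^2$ | $1/10$ |

## 2 Convergence Theory

We describe the algorithms and assumptions, state the bounds, and compare them with the published ones. The proofs are in the appendix.

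### 2.1 Setup

There are $G$ groups of $M$ clients, and client $m$ of group $g$ has the objective $F_{g,m}:\mathbb R^d\to\mathbb R$. The goal is to minimize

$$F=\frac1G\sum_{g=1}^G F_g,\qquad\text{where}\quad F_g=\frac1M\sum_{m=1}^M F_{g,m}.$$

A *star* gives its input model to all its members and returns the average of their outputs. A *ring* passes the model through its members in order and returns the last output. HFL has three nested levels.

1. A client takes $K$ stochastic gradient steps with learning rate $\eta$.
2. A group performs $P$ successive *group rounds*, each a star or a ring over its clients (the lower tier).
3. A *global round* maps $\mathbf x^{(r)}$ to $\mathbf x^{(r+1)}$ by a star or a ring over the groups (the top tier).

Let $Q$ be the number of group rounds executed in series within a global round. Let $H$ be the number of steps executed in series within a group round. These determine the *effective learning rate* $\tilde\eta$:

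$$Q=\begin{cases}P&\text{star top tier},\\ GP&\text{ring top tier},\end{cases}\qquad H=\begin{cases}K&\text{star lower tier},\\ MK&\text{ring lower tier},\end{cases}\qquad \tilde\eta=QH\eta. \tag{1}$$

Under *full participation*, all groups and clients take part in a fixed order.

Under *partial participation*, each global round draws a fresh, uniformly random ordered list of $S_1$ distinct groups. Given that list, each selected group has a uniformly random ordered list of $S_2$ distinct clients, which it keeps for its $P$ group rounds. The client lists of different groups need not be independent. Only listed members take part, rings follow the lists, and $S_1,S_2$ replace $G,M$ in (1).

### 2.2 Assumptions

We use the assumptions of Zhou et al. (2026). Each holds at every $\mathbf x\in\mathbb R^d$.

**Assumption 1** (Smoothness). *Every $\nabla F_{g,m}$ is $L$-Lipschitz.*

**Assumption 2** (Gradient noise). *A stochastic gradient $\mathbf g$ of $F_{g,m}$ at $\mathbf x$, computed from a fresh sample, satisfies $\mathbb E\,\mathbf g=\nabla F_{g,m}(\mathbf x)$ and $\mathbb E\|\mathbf g-\nabla F_{g,m}(\mathbf x)\|^2\le\sigma^2$.*

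**Assumption 3** (Inter-group heterogeneity). $\frac1G\sum_g\|\nabla F_g(\mathbf x)-\nabla F(\mathbf x)\|^2\le\delta^2$.

**Assumption 4** (Intra-group heterogeneity). *For each $g$, $\frac1M\sum_m\|\nabla F_{g,m}(\mathbf x)-\nabla F_g(\mathbf x)\|^2\le\zeta_g^2$. We write $\zeta^2=\frac1G\sum_g\zeta_g^2$.*

### 2.3 Convergence Analysis

Let $A=F(\mathbf x^{(0)})-\inf F<\infty$, and let $\hat{\mathbf x}$ be drawn uniformly from $\mathbf x^{(0)},\dots,\mathbf x^{(R-1)}$.

**Theorem 1** (Full participation). *Under Assumptions 1–4, for each topology and every $0<\tilde\eta\le\frac1{3L}$,*

$$\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le\frac{2A}{\tilde\eta R}+2L\tilde\eta\,V_1+2L^2\tilde\eta^2\,V_2, \tag{2}$$

*where*

$$V_1=\frac{\sigma^2}{GPMK},\qquad V_2=\frac{\sigma^2}{QMK}+\frac{\sigma^2}{Q^2H}+\Big(\delta+\frac\zeta Q\Big)^2 .$$

**Theorem 2** (Partial participation and random order). *Set $\rho_1=1/S_1$ if $S_1<G$, and $\rho_1=0$ otherwise. Set $\rho_2=1/S_2$ if $S_2<M$, and $\rho_2=0$ otherwise. Under Assumptions 1–4 and partial participation, (2) holds for each topology and every $0<\tilde\eta\le\frac1{3L}$, with*

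$$V_1=\frac{\sigma^2}{S_1PS_2K}+\rho_1\delta^2+\rho_2\zeta^2,\qquad V_2=\frac{\sigma^2}{QS_2K}+\frac{\sigma^2}{Q^2H}+\frac{P\delta^2}{Q}+2\rho_2\zeta^2+\frac{2K\zeta^2}{Q^2H}.$$

**Corollary 1** (Tuned learning rate). *In either theorem, if $A>0$, a suitable $\tilde\eta$ gives*

$$\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le\frac{6LA}{R}+4\Big(\frac{LAV_1}{R}\Big)^{1/2}+4\Big(\frac{L^2A^2V_2}{R^2}\Big)^{1/3}.$$

### 2.4 Key Implications

**The Main Theorem at Full Strength.** To obtain Table 1, substitute (1) into $V_2$ and use $(\delta+\zeta/Q)^2\le2\delta^2+2\zeta^2/Q^2$. When $H=MK$, the second noise term is at most the first and can be merged with it. Our effective learning rates equal those of Zhou et al., and our range contains all four of theirs. This includes the endpoints of their ranges, where the denominator of the constant $c_2$ in their Appendix D vanishes.

**The Other Bounds.** Using $\rho_1\le1/S_1$ and $\rho_2\le1/S_2$ in Theorem 2 gives their Theorem 2. Their printed statement keeps $G,M$ in the definition of $\tilde\eta$, whereas their proof uses $S_1,S_2$; we follow the proof. Taking $S_1=G$ and $S_2=M$ gives the random-order bounds of their Appendix E. Corollary 1 gives both of their corollaries.

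**The Role of the Top Tier.** Under full participation, the clients' deviations from their group gradient sum to zero over each completed group round. Only the current group round contributes, and it carries at most a $1/Q$ share of the update. This is why $\zeta$ is divided by $Q$ in Theorem 1 while $\delta$ is not. A ring at the top tier improves the upper bound by multiplying $Q$ by $G$.

## 3 Conclusion

The four HFL convergence bounds are one inequality evaluated at four pairs $(Q,H)$. Its proof needs only a contraction that describes the round and a descent inequality valid for any such contraction. Sampling and shuffling change only the final computation of two second moments.

# Appendix

## A Notations

Fix a global round, and write $\mathbf x=\mathbf x^{(r)}$, $\mathbf x^+=\mathbf x^{(r+1)}$ and $\mathbf v=\nabla F(\mathbf x)$. The round has $N=GPMK$ steps, indexed by $i=(g,p,m,k)$ for the group, group round, client and local step. Step $i$ computes a stochastic gradient $\mathbf g_i$ of $F_{g,m}$ at a point $\mathbf x_i$.

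For an array $\mathbf y=(\mathbf y_i)$ of $N$ vectors and an $N\times N$ matrix $T$, put

$$\bar{\mathbf y}=\frac1N\sum_i\mathbf y_i,\qquad \|\mathbf y\|_N^2=\frac1N\sum_i\|\mathbf y_i\|^2,\qquad (T\mathbf y)_i=\sum_jT_{ij}\mathbf y_j .$$

Jensen's inequality gives $\|\bar{\mathbf y}\|\le\|\mathbf y\|_N$. We identify a vector with the corresponding constant array.

Expectations within a round are conditional on the earlier rounds. All expectations are finite, since Assumptions 1 and 2 make every iterate square-integrable by induction.

## B Proof of Theorem 1

### B.1 Unroll One Round

Call the $MK$ steps of a group round a *block*. A block consists of $MK/H$ parallel *runs* of $H$ successive steps, and it returns the average of their endpoints. In the same way, the global round consists of $GP/Q$ parallel *chains* of $Q$ successive blocks, and it returns the average of their endpoints. Define $W=B+U$ by

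$$B_{ij}=\frac{\mathbb 1[\,j\text{ is in an earlier block of the chain of }i\,]}{QMK},\qquad U_{ij}=\frac{\mathbb 1[\,j\text{ is an earlier step of the run of }i\,]}{QH}.$$

**Lemma 1.** *We have $\mathbf x_i=\mathbf x-\tilde\eta(W\mathbf g)_i$ and $\mathbf x^+=\mathbf x-\tilde\eta\bar{\mathbf g}$. In the operator norm induced by $\|\cdot\|_N$, we have $\|B\|\le1-\frac1Q$ and $\|U\|\le\frac1Q$, and hence $\|W\|\le1$.*

*Proof.* Step $j$ moves its run by $-\eta\mathbf g_j=-\frac{\tilde\eta}{QH}\mathbf g_j$. Averaging over its $MK/H$ runs, a block moves its chain by $-\frac{\tilde\eta}{QMK}\sum_{j\in\text{block}}\mathbf g_j$. Adding the moves that precede step $i$ gives the formula for $\mathbf x_i$. Averaging over the $GP/Q$ chains gives the formula for $\mathbf x^+$.

If a nonnegative matrix $T$ has all row and column sums at most $s$, then Cauchy–Schwarz gives

$$\|T\mathbf y\|_N^2\le\frac sN\sum_{i,j}T_{ij}\|\mathbf y_j\|^2\le s^2\|\mathbf y\|_N^2 .$$

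Each row and column of $B$ has at most $(Q-1)MK$ nonzero entries, and each row and column of $U$ has fewer than $H$. So we may take $s=1-\frac1Q$ for $B$ and $s=\frac1Q$ for $U$. ∎

### B.2 Derive the Per-Round Inequality

Split each stochastic gradient into a corrected gradient and a remainder:

$$\mathbf g_i=\mathbf u_i+\mathbf z_i,\qquad \mathbf u_i=\mathbf v+\nabla F_{g,m}(\mathbf x_i)-\nabla F_{g,m}(\mathbf x).$$

**Lemma 2.** *If $\lambda:=L\tilde\eta\le\frac13$, then for every outcome of the samples,*

$$\|\mathbf v\|^2\le\frac2{\tilde\eta}\big(F(\mathbf x)-F(\mathbf x^+)\big)-2\langle\mathbf v,\bar{\mathbf z}\rangle+2\lambda\|\bar{\mathbf z}\|^2+2\lambda^2\|W\mathbf z\|_N^2. \tag{3}$$

*Proof.* By Assumption 1 and Lemma 1,

$$\|\mathbf u-\mathbf v\|_N\le\lambda\|W\mathbf g\|_N\le\lambda\|\mathbf u\|_N+\lambda\|W\mathbf z\|_N .$$

Polarization in the norm $\|\cdot\|_N$ therefore gives

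$$2\langle\mathbf v,\bar{\mathbf u}\rangle=\|\mathbf v\|^2+\|\mathbf u\|_N^2-\|\mathbf u-\mathbf v\|_N^2\ge\|\mathbf v\|^2+(1-2\lambda^2)\|\mathbf u\|_N^2-2\lambda^2\|W\mathbf z\|_N^2. \tag{4}$$

Since $F$ is $L$-smooth and $\mathbf x^+=\mathbf x-\tilde\eta(\bar{\mathbf u}+\bar{\mathbf z})$,

$$\begin{aligned}\frac2{\tilde\eta}\big(F(\mathbf x)-F(\mathbf x^+)\big)&\ge2\langle\mathbf v,\bar{\mathbf u}+\bar{\mathbf z}\rangle-\lambda\|\bar{\mathbf u}+\bar{\mathbf z}\|^2\\&\ge2\langle\mathbf v,\bar{\mathbf u}\rangle+2\langle\mathbf v,\bar{\mathbf z}\rangle-2\lambda\|\mathbf u\|_N^2-2\lambda\|\bar{\mathbf z}\|^2 .\end{aligned}$$

Insert (4). The coefficient of $\|\mathbf u\|_N^2$ is then $1-2\lambda-2\lambda^2\ge\frac19$, so that term can be dropped. ∎

### B.3 Bound the Remainder

It suffices to show that, in every round,

$$\mathbb E\,\bar{\mathbf z}=0,\qquad \mathbb E\|\bar{\mathbf z}\|^2\le V_1,\qquad \mathbb E\|W\mathbf z\|_N^2\le V_2. \tag{5}$$

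Indeed, take total expectations in (3) and average over $r=0,\dots,R-1$. The function values telescope to at most $A$, which gives (2).

Write $\mathbf z=\mathbf a+\mathbf b+\mathbf n$, where

$$\mathbf a_i=\nabla F_g(\mathbf x)-\nabla F(\mathbf x),\qquad \mathbf b_i=\nabla F_{g,m}(\mathbf x)-\nabla F_g(\mathbf x),\qquad \mathbf n_i=\mathbf g_i-\nabla F_{g,m}(\mathbf x_i).$$

*Heterogeneity.* The arrays $\mathbf a$ and $\mathbf b$ are fixed given $\mathbf x$. Assumptions 3 and 4 give $\|\mathbf a\|_N\le\delta$ and $\|\mathbf b\|_N\le\zeta$. We have $\bar{\mathbf a}=0$. Also $\mathbf b$ sums to zero on every block, so $\bar{\mathbf b}=0$ and $B\mathbf b=0$. By Lemma 1,

$$\|W(\mathbf a+\mathbf b)\|_N=\|W\mathbf a+U\mathbf b\|_N\le\delta+\frac\zeta Q. \tag{6}$$

*Noise.* In the lexicographic order of the steps, $\mathbf x_i$ depends only on earlier samples. By Assumption 2, the $\mathbf n_i$ are martingale differences, so $\mathbb E\|\sum_jw_j\mathbf n_j\|^2\le\sigma^2\sum_jw_j^2$ for any fixed weights $w_j$. The matrices $B$ and $U$ have disjoint supports, with at most $QMK$ and $H$ nonzero entries per row, respectively. Hence

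$$\mathbb E\|\bar{\mathbf n}\|^2\le\frac{\sigma^2}N,\qquad \mathbb E\|W\mathbf n\|_N^2\le\frac{\sigma^2}{QMK}+\frac{\sigma^2}{Q^2H}. \tag{7}$$

Finally, $\bar{\mathbf z}=\bar{\mathbf n}$ and $\mathbb E\,\mathbf n=0$. In particular, the cross term between $W(\mathbf a+\mathbf b)$ and $W\mathbf n$ has mean zero. Thus (6) and (7) give (5), and Theorem 1 follows. ∎

## C Proof of Theorem 2

Index the steps by positions in the sampled lists, and let $F_g$ and $F_{g,m}$ refer to the group and client occupying those positions. Then $N=S_1PS_2K$, and $B,U$ are the deterministic matrices of Appendix B.1 with $S_1,S_2$ in place of $G,M$. Lemmas 1 and 2 hold for every outcome of the lists, so we only need to verify (5).

The array $\mathbf n$ has mean zero given all the lists, $\mathbf b$ has mean zero given the group list, and $\mathbf a$ has mean zero. Hence $\mathbb E\,\bar{\mathbf z}=0$, and all cross terms among $\mathbf a,\mathbf b,\mathbf n$ vanish in expectation. The noise bounds (7) hold with $S_2$ in place of $M$.

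For $\mathbf a$ and $\mathbf b$ we use a standard sampling fact (cf. Mishchenko et al., 2020). Draw $\mathbf y_1,\mathbf y_2,\dots$ without replacement from $\ell$ vectors that have mean zero and mean squared norm at most $\tau^2$. For $s\ne t$ we have $\mathbb E[\mathbf y_t\mid\mathbf y_s]=-\mathbf y_s/(\ell-1)$, so $\mathbb E\langle\mathbf y_s,\mathbf y_t\rangle\le0$. For fixed weights $w_s\ge0$, it follows that

$$\mathbb E\Big\|\sum_sw_s\mathbf y_s\Big\|^2\le\tau^2\sum_sw_s^2\le\tau^2\Big(\max_sw_s\Big)\sum_sw_s. \tag{8}$$

*Groups.* The mean $\bar{\mathbf a}$ gives each selected group weight $1/S_1$, and it vanishes if $S_1=G$. A row of $W$ has total weight at most $1$. It gives each block weight at most $1/Q$, and so each group weight at most $P/Q$. By (8),

$$\mathbb E\|\bar{\mathbf a}\|^2\le\rho_1\delta^2,\qquad \mathbb E\|W\mathbf a\|_N^2\le\frac{P\delta^2}Q .$$

*Clients.* Let $\mathbf c_i$ be the average of $\mathbf b$ over the block of $i$. Then $\bar{\mathbf b}=\bar{\mathbf c}$ and $W\mathbf b=B\mathbf c+U\mathbf b$. Condition on the group list, and let $g$ be the group performing step $i$. The average $\mathbf c_i$ gives each selected client of $g$ weight $1/S_2$, and it vanishes if $S_2=M$. Row $i$ of $U$ involves only clients of $g$, has total weight at most $1/Q$, and gives each client weight at most $K/(QH)$. By (8),

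$$\mathbb E\big[\|\mathbf c_i\|^2\mid\text{groups}\big]\le\rho_2\zeta_g^2,\qquad \mathbb E\big[\|(U\mathbf b)_i\|^2\mid\text{groups}\big]\le\frac{K\zeta_g^2}{Q^2H}.$$

The group in each position is uniformly distributed, so $\mathbb E\,\zeta_g^2=\zeta^2$. Using $\|\bar{\mathbf c}\|\le\|\mathbf c\|_N$ and $\|B\|\le1$, we obtain

$$\mathbb E\|\bar{\mathbf b}\|^2\le\rho_2\zeta^2,\qquad \mathbb E\|W\mathbf b\|_N^2\le2\rho_2\zeta^2+\frac{2K\zeta^2}{Q^2H}.$$

Adding the contributions of $\mathbf a$, $\mathbf b$ and $\mathbf n$ gives (5). ∎

## D Proof of Corollary 1

We use the usual tuning (see, e.g., Koloskova et al., 2020):

$$\tilde\eta=\min\Big\{\frac1{3L},\ \Big(\frac A{LV_1R}\Big)^{1/2},\ \Big(\frac A{L^2V_2R}\Big)^{1/3}\Big\},$$

where an entry with zero denominator is omitted. In the first term of (2), bound $1/\tilde\eta$ by the sum of the reciprocals of the entries. In the second and third terms, bound $\tilde\eta$ by the second and third entries, respectively. Adding the results gives the stated bound. ∎
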